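# A Strict Hierarchy of Reductio Depth for Finite Inference Systems with Auxiliary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegner and Rodríguez showed that, in an Armstrong context with single-use proofs, negated assertions can be handled by contraposing the inference rules, with no need for *reductio ad absurdum*. This paper asks whether reductio can be removed in general, or at least nested less deeply, when new predicates may be introduced. For finite systems of schematic rules, the answer is negative at every level. For each $k\ge0$, a finite system is constructed which refutes every unsatisfiable finite set of assertions with reductio nested $k$ deep, and hence proves every consequence at depth $k+1$, while no finite conservative extension of it is complete at depth $k$. The new predicates may have any arity and need not be definable from the old ones. Completeness is required also for premises which mention them.

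The main tool is a rigidity theorem. In a system which contains a total preorder and has refutations of bounded depth, any configuration whose copies leave their time points unconstrained has a family of models in which every assertion is either constant or a single comparison of two time points.

## 1 Introduction

Hegner and Rodríguez [HR23] give complete rules for subsumption and disjointness of granules, together with their negations. Their method starts from a system for the positive assertions and adds all *swaps* of its rules, in which an antecedent and the consequent are exchanged and negated. If the context admits Armstrong models and the positive system is complete and single use, the result is a complete *direct* system, in which no proof makes a temporary assumption.

It is natural to ask how far this can be taken. In a fixed vocabulary there are known obstacles. The relational syllogistic has a finite refutation-complete system but no complete direct one [PM09]. Such an obstacle may, however, reflect only a poor choice of vocabulary. Consider a chain of cells $a_0,\dots,a_n$, a guard $G$ which has the same truth value on all cells, and the rules

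$$
\frac{\mathsf{Next}(y,y')\qquad G(y)\qquad S_\sigma(y)\qquad F(y)}{F(y')}\qquad(\sigma=0,1).\tag{1-1}
$$

Suppose that $F(a_0)$ and $\neg F(a_n)$ hold, and that each cell carries a letter $S_0$ or $S_1$. Then $\neg G(a_0)$ follows, and the evident proof begins by assuming $G(a_0)$. That assumption can be avoided by introducing a predicate which means "$G(y)$ implies $F(y)$".

The new predicate is then part of the language. It may occur in premises, positively or negatively, and a complete system must deal with those premises too. That may call for further predicates. The question is whether this process can always be brought to an end. The main result is that it cannot, even if the aim is only to save one level of nesting.

> **Main theorem** (4.5 and 5.7). For every $k\ge0$ there is a finite inference system $\mathfrak A_k$ with the following properties.
>
> (a) Every unsatisfiable finite set of literals has a refutation in $\mathfrak A_k$ of reductio depth at most $k$.
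>
> (b) Let $\mathfrak B$ be a finite conservative extension of $\mathfrak A_k$ in which all unsatisfiable finite sets have refutations of some fixed depth, however large. Then some satisfiable finite set of $\mathfrak A_k$-literals has an $\mathfrak A_k$-literal as a consequence which $\mathfrak B$ cannot prove at depth $k$.

Thus the least depth at which a logic can be made complete, minimized over all finite enlargements of its vocabulary, takes every finite value. For $k=0$, the theorem rules out any general method of augmentation by negation, whatever predicates it introduces. For all $k$, it gives the analogue for finite rule systems of a conjecture of Gwynne and Kullmann [GK13] on propositional representations with new variables. The propositional conjecture itself is not settled here.

The idea is as follows. Besides rules such as (1-1), the system $\mathfrak A_k$ has rules which allow a chain to be *sealed* with a key. Sealing ties guards, letters and the predicate $F$ to comparisons of time points. The predicate suggested above would then express a disjunction of two comparisons, and bounded-depth reasoning cannot cope with such disjunctions. The work lies in excluding every less obvious choice of predicates.

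Sec. 2 fixes the terminology for inference systems. Sec. 3 proves the rigidity theorem. Sec. 4 defines $\mathfrak A_k$ and proves (a), and Sec. 5 proves (b). Sec. 6 relates the results to other work, and Sec. 7 gives conclusions and further directions.

## 2 Background on Inference Systems

**2.1 Literals, rules and models.** Fix a countably infinite set of *names*. A *signature* is a finite set of predicate symbols of finite arities. An *atom* is a predicate applied to names, and a *literal* is an atom or its negation. Double negations are cancelled.

A *rule* has finitely many antecedents and one consequent. These are literals written with variables in place of names, except that the consequent may be $\mathsf{false}$. An *instance* is obtained by any substitution of names for variables. An *inference system* consists of a signature and a finite set of rules. All systems in this paper are finite in this sense.

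A *model* is a truth assignment to all atoms under which every rule instance preserves truth. Satisfiability and entailment ($\models$) refer to these models. If a system is sound and refutation-complete for some intended semantics, that semantics has the same satisfiable finite sets, so no generality is lost.

Two facts are used throughout. First, propositional compactness applies. Second, if $M$ is a model and $h$ maps names to names, then the *pullback* of $M$, in which $\alpha$ has the truth value of $h(\alpha)$ in $M$, is a model. Likewise, a relational structure satisfying the rules yields a model once the names are interpreted in it.

A finite set of universally quantified clauses, called *axioms*, is identified with its swap closure. For each literal of each axiom, there is a rule which infers that literal from the negations of the others.

**2.2 Depth of reductio.** Write $\Phi\vdash_0\beta$ if $\beta$ is obtained from $\Phi$ by finitely many rule instances and complement-pair steps $\alpha,\neg\alpha\,/\,\mathsf{false}$. Write $\Phi\vdash_{k+1}\beta$ if the following step is also allowed:

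> Infer the literal $\neg\gamma$ if $\Psi\cup\{\gamma\}\vdash_k\mathsf{false}$, where $\Psi$ consists of the literals given or obtained so far.

The number of uses of reductio is unrestricted. Only their nesting is bounded.

A set $\Psi$ is *$k$-closed* if $\Psi\nvdash_k\mathsf{false}$ and $\Psi$ contains every literal $\beta$ with $\Psi\vdash_k\beta$. If $\Phi\nvdash_k\mathsf{false}$, the literals derivable from $\Phi$ at depth $k$ form a $k$-closed set.

**2.3 Completeness and conservative extension.** A system is *$k$-refutation-complete* if $\Phi\vdash_k\mathsf{false}$ for every unsatisfiable finite set $\Phi$ of literals. It is *$k$-complete* if, in addition, $\Phi\models\beta$ implies $\Phi\vdash_k\beta$ for every satisfiable finite $\Phi$ and every literal $\beta$. Clearly

$$
k\text{-complete}\ \Longrightarrow\ k\text{-refutation-complete}\ \Longrightarrow\ (k+1)\text{-complete}.\tag{2.3-1}
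$$

A system $\mathfrak B$ is a *conservative extension* of $\mathfrak A$ if its signature contains that of $\mathfrak A$, and a finite set of $\mathfrak A$-literals is satisfiable in $\mathfrak B$ iff it is satisfiable in $\mathfrak A$. In that case every model of $\mathfrak B$ restricts to a model of $\mathfrak A$, because a violated rule instance gives an unsatisfiable finite set.

The rules in [HR23] also use reserved names $\bot,\top$ and side conditions such as $g\neq\bot$. Finitely many reserved names can be absorbed into the predicate symbols, so extensions which use them are covered as well.

**2.4 Narrow derivations.** Let $\Phi$ be a set of literals over a finite nonempty set $N$ of names. Fix $m,w\ge1$, and consider clauses over $N$ with at most $m$ literals. Let $D_0(\Phi)$ consist of the members of $\Phi$, as unit clauses. Let $D_{j+1}(\Phi)$ consist of $D_j(\Phi)$ and all such clauses which are entailed by at most $w$ members of $D_j(\Phi)$. A clause is *$(m,w)$-derivable* from $\Phi$ if it lies in some $D_j(\Phi)$.

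**2.5 Lemma (Depth bounds width).** *Let $w\ge2$ bound the number of antecedents of each rule. If $\Phi\vdash_k\beta$, where $\beta$ is a literal over $N$ or is $\mathsf{false}$, then $\beta$ is $(k+1,w)$-derivable from $\Phi$. Here $\mathsf{false}$ is the empty clause.*

*Proof.* Substitute a member of $N$ for every other name in the proof. Represent a line $\alpha$ under the open assumptions $\gamma_1,\dots,\gamma_j$, where $j\le k$, by the clause $\neg\gamma_1\vee\dots\vee\neg\gamma_j\vee\alpha$. Assumptions become tautologies. Rule instances and complement-pair steps become entailments from at most $w$ earlier clauses. Discharging an assumption leaves the clause unchanged. ∎

## 3 Rigidity of Assertions over Ordered Time

**3.1 Context.** In this section, $\mathfrak B$ is an inference system which is $e$-refutation-complete for some $e$. It has a binary predicate $\le$ which is a total preorder in every model. The literal $\neg(v\le u)$ is written $u<v$.

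Further, $N$ is a finite set of names, and $T\subseteq N$ is a set of at least two *time names*. The set of linear orders on $T$ is denoted $\mathrm{Lin}$.

**3.2 Free configurations.** The *type* of an injection $f:T\to\mathbb Q$ is the order it induces on $T$. For each such $f$, take a fresh copy $\{a_f:a\in N\}$ of $N$. For a set $\Theta$ of literals over $N$, let $\Theta_f$ be the corresponding copy.

For $W\subseteq\mathrm{Lin}$, let $\Gamma(\Theta,W)$ consist of

- the sets $\Theta_f$, for all $f$ with type in $W$;
- the literals $u_f<v_h$, for all $f,h$ with types in $W$ and all $u,v\in T$ with $f(u)<h(v)$.

Call $\Theta$ *$W$-free* if $\Gamma(\Theta,W)$ is satisfiable, and *free* if it is $\mathrm{Lin}$-free. Informally, a free set may be copied any number of times without constraining the order of the time names.

**3.3 Lemma (Homogeneous models).** *If $\Theta$ is free, there are models $M_\pi$ of $\Theta$, for $\pi\in\mathrm{Lin}$, such that $M_\pi$ orders $T$ according to $\pi$, and for each literal $\alpha$ over $N$ the set $\Theta\cup\{\alpha\}$ is $W_\alpha$-free, where $W_\alpha=\{\pi:M_\pi\models\alpha\}$.*

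*Proof.* Let $M$ be a model of $\Gamma(\Theta,\mathrm{Lin})$. Colour each $|T|$-element set $A\subseteq\mathbb N$ by recording, for each $\pi$, which atoms over $N$ have true $f$-copies in $M$, where $f:T\to A$ is the bijection of type $\pi$. There are finitely many colours. By Ramsey's theorem there is an infinite homogeneous set $H$. Let $M_\pi$ be a pullback of $M$ along $a\mapsto a_f$, for some $f:T\to H$ of type $\pi$.

A finite subset of $\Gamma(\Theta\cup\{\alpha\},W_\alpha)$ involves finitely many rationals. Embedding them into $H$, with their order preserved, turns it into a set of literals true in $M$. Compactness completes the proof. ∎

**3.4 Lemma (Sparse labelled digraphs).** *For $m,g\ge2$ there is a finite digraph, with edges labelled from $\{1,\dots,m-1\}$, such that:*

*(a) the underlying undirected multigraph has no cycle of length at most $g$;*

*(b) for every colouring of the vertices from $\{1,\dots,m-1\}$, there are an $i$ and a directed cycle whose vertices all have colour $i$ and whose edges all have label $i$.*

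*Proof.* Take $\nu$ vertices, with $\nu$ large. For each ordered pair of distinct vertices and each label, include that edge independently with probability $p=\nu^{1/(2g)-1}$. The expected number of cycles of length at most $g$ is at most $\sum_{j\le g}(2m\nu p)^j=O(\nu^{1/2})$. With probability tending to $1$, there are fewer than $\nu/2$ of them.

Put $s=\lfloor\nu/(2m)\rfloor$. Given a label $i$ and a sequence of $s$ distinct vertices, the probability that no $i$-edge runs backwards in the sequence is at most $\exp(-ps(s-1)/2)$. There are at most $m\nu^\nu$ choices, and $ps^2$ has order $\nu^{1+1/(2g)}$. So, with probability tending to $1$, every set of $s$ vertices contains a directed cycle of each label.

Choose a digraph with both properties, and delete one vertex from each short cycle. At least $\nu/2$ vertices remain, so every colouring has a class of size at least $s$. ∎

The next result is where bounded depth is used. It says that $\mathfrak B$ cannot impose a condition on the time names unless it imposes a single inequality.

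**3.5 Proposition (Mixing).** *Let $\Theta$ be $W$-free. Suppose that, for all distinct $u,v\in T$, some order in $W$ puts $u$ before $v$. Then $\Theta$ is free.*

*Proof.* Fix a model $M$ of $\Gamma(\Theta,W)$. Let $I$ be a finite nonempty set of injections $T\to\mathbb Q$, and put $\Theta^*=\bigcup_{f\in I}\Theta_f$. List the time names $u_f$, for $f\in I$, as $z_1,\dots,z_m$, in nondecreasing order of $f(u)$. By compactness, it suffices to show that

$$
\Theta^*\cup\{z_1<z_2,\ \dots,\ z_{m-1}<z_m\}\quad\text{is satisfiable.}\tag{3.5-1}
$$

*Placements.* A *placement* replaces each $f\in I$ by an injection $f'$ with type in $W$. It sends $a_f$ to $a_{f'}$, and gives the time name $u_f$ the *value* $f'(u)$. Every placement sends $\Theta^*$ to literals true in $M$. By the hypothesis on $W$ and the density of $\mathbb Q$,

$$
\text{any two distinct }z_i,z_j\text{ can be given any two distinct values.}\tag{3.5-2}
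$$

*The test set.* Let $w$ be as in 2.5, and let $q$ be $e+1$ times the largest arity in $\mathfrak B$. Take a digraph from 3.4 for $m$ and $g=2qmw$. Let $\Phi$ consist of a fresh copy of $\Theta^*$ for each vertex $v$, with time names $z_i^v$, and the literal $z_i^v<z_{i+1}^{v'}$ for each edge $v\to v'$ with label $i$.

Suppose that $\Phi$ has a model. If no copy satisfies the chain in (3.5-1), colour each $v$ with an $i$ for which $z_{i+1}^v\le z_i^v$. Along each edge of the cycle given by 3.4(b), it follows that $z_i^v<z_{i+1}^{v'}\le z_i^{v'}$, which is impossible. So satisfiability of $\Phi$ gives (3.5-1). By 2.5 and refutation completeness, it remains to show that the empty clause is not $(e+1,w)$-derivable from $\Phi$.

*Supports.* A *global placement* chooses a placement at each vertex, and thereby pulls $M$ back to a model. It *respects* an edge $v\to v'$ with label $i$ if the value of $z_i^v$ is less than that of $z_{i+1}^{v'}$. A set $E$ of edges *supports* a clause $C$ if $C$ is true under every global placement which respects $E$. The truth of $C$ depends only on the placements at the vertices whose names occur in $C$. Call these vertices *marked*. If $C$ has at most $e+1$ literals, there are at most $q$ of them.

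Let $E$ be an inclusion-minimal support of such a clause, with $|E|\le g$. Then $E$ is a forest. The claim is that all its leaves are marked and that $|E|\le2qm$.

Suppose that some leaf is unmarked. By minimality, some global placement falsifies $C$ and respects all of $E$ except the edge at that leaf. Changing the placement at the leaf repairs this edge, a contradiction.

Next suppose that $E$ contains a path $v_0,v_1,\dots,v_{m+1}$ whose $m$ interior vertices are unmarked and have degree two. Choose a global placement which falsifies $C$ and respects the edges of $E$ off this path. Call an interior vertex *tight* if its two edges constrain the same time name, one from below and one from above. If all interior vertices were tight, the inequalities would form a monotone chain along which the subscript of $z$ changes by one at each edge, always in the same direction. There are only $m$ subscripts, so some $v_j$ is not tight.

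Choose new placements at $v_1,\dots,v_{j-1}$ in this order, and at $v_m,\dots,v_{j+1}$ in this order, each time respecting the edge to the preceding vertex. The two edges at $v_j$ either constrain different names, or constrain one name from the same side. By (3.5-2), both can be respected. Now all of $E$ is respected and $C$ is still false, a contradiction.

The forest thus has at most $q$ leaves, and at most $2q$ vertices which are marked or have degree at least three. These divide it into at most $2q$ paths of at most $m$ edges each. This proves the claim.

Each literal of $\Phi$ has a support of size at most one. If $C$ is entailed by at most $w$ clauses with supports of size at most $2qm$, the union of these supports is a support of $C$ of size at most $g$. By induction and the claim, every derivable clause has a minimal support of size at most $2qm$. For the empty clause, this support would have no leaves, and so would be empty. That is absurd, since global placements exist. ∎

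**3.6 Theorem (Rigidity).** *In the context of 3.1, let $\Theta$ be free. There are models $M_\pi$ of $\Theta$, for $\pi\in\mathrm{Lin}$, such that $M_\pi$ orders $T$ according to $\pi$, and each atom $\alpha$ over $N$ satisfies one of the following:*

*(a) $\alpha$ has the same truth value in all $M_\pi$;*

*(b) there are $u,v\in T$ such that $M_\pi\models\alpha$ iff $\pi$ puts $u$ before $v$.*

*Proof.* There are finitely many literals over $N$, so $\Theta$ may be enlarged to a maximal free set. Apply 3.3 to that set. If it contains $\alpha$ or $\neg\alpha$, then (a) holds.

Otherwise neither literal can be added while preserving freeness. By 3.5, there are distinct $u,v$ such that all orders in $W_\alpha$ put $u$ before $v$. Likewise, there are distinct $u',v'$ such that all orders in $W_{\neg\alpha}$ put $u'$ before $v'$. These two sets cover $\mathrm{Lin}$, so no order puts both $v$ before $u$ and $v'$ before $u'$. This forces $(u',v')=(v,u)$, and (b) follows. ∎

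## 4 The Systems $\mathfrak A_k$

**4.1 The signature.** Fix $k\ge0$. Let $\Sigma$ be the set of bit vectors $\sigma=(\sigma_0,\dots,\sigma_k)$. The predicates of $\mathfrak A_k$ are as follows.

- The binary predicates $\approx$ and $\le$.
- The *frame predicates*: unary $\mathsf{First}$ and $\mathsf{Last}$, binary $\mathsf{Next}_i$ for $1\le i\le k+1$, and $\mathsf{Key}_\kappa(y,\bar u)$ for $\kappa\in\Sigma$.
- The unary *local predicates*: guards $G_0,\dots,G_k$, flows $F_1,\dots,F_{k+1}$, and letters $S_\sigma$ for $\sigma\in\Sigma$.
- Binary *wires* $L_X$ and $R_X$, for each local predicate $X$.

The tuple $\bar u$, called an *anchor*, has the form

$$
\bar u=(c_0,d_0;\ b_1,c_1,d_1;\ \dots;\ b_{k+1},c_{k+1},d_{k+1}).
$$

Its entries with subscript $i$ form its *level $i$*. Given $\kappa$ and $\bar u$, each local predicate has a *reading* $[X]_{\kappa,\bar u}$, which is an order literal:

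$$
[G_i]=\neg(c_i\le d_i),\qquad [F_i]=(b_i\le c_i),\qquad [S_\kappa]=(c_{k+1}\le d_{k+1}),
$$

$$
[S_\sigma]=(c_i\le d_i)\quad\text{for }\sigma\ne\kappa,\text{ where }i\text{ is least with }\sigma_i\ne\kappa_i.
$$

Thus the letter which matches the key is read as a step of the last flow. Every other letter is read as the negation of a guard.

**4.2 The axioms.** All subscripts range over their possible values, and each formula is read as a set of clauses. Let $E_i(y,y')$ abbreviate $\mathsf{Next}_i(y,y')\wedge\mathsf{Key}_\kappa(y,\bar u)\wedge\mathsf{Key}_{\kappa'}(y',\bar u')$.

*Order.* The relation $\approx$ is an equivalence which permits replacement in every argument of every predicate. The relation $\le$ is reflexive, transitive and total.

*Frame.*

- (F1) $\mathsf{Next}_i(y,y')\to y<y'\wedge\neg\mathsf{Last}(y)\wedge\neg\mathsf{First}(y')$.
- (F2) $\mathsf{Next}_i(y,z)\wedge\mathsf{Next}_j(y,z')\to z\approx z'$, and $\mathsf{Next}_i(y,z)\wedge\mathsf{Next}_j(y',z)\to y\approx y'$.
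- (F3) $\neg(\mathsf{Next}_i(y,z)\wedge\mathsf{Next}_j(y,z))$ for $i\ne j$.
- (F4) $\mathsf{Key}_\kappa(y,\bar u)\wedge\mathsf{Key}_{\kappa'}(y,\bar u')$ implies $\bar u\approx\bar u'$ entrywise if $\kappa=\kappa'$, and implies $\mathsf{false}$ otherwise.
- (F5) $E_i(y,y')$ implies that $\bar u\approx\bar u'$ on all levels below $i$, that $b_i'\approx b_i$, and that $c_i'\approx d_i$.

*Propagation.*

- (P1) $\mathsf{Next}_i(y,y')\to(X(y)\leftrightarrow X(y'))$, where $X$ is $G_j$ or $F_j$ with $j<i$.
- (P2) $\mathsf{Next}_i(y,y')\wedge F_i(y)\wedge\neg G_i(y)\to F_i(y')$, for $i\le k$.
- (P3) $\mathsf{Next}_{k+1}(y,y')\wedge G_0(y)\wedge\dots\wedge G_k(y)\wedge S_\sigma(y)\wedge F_{k+1}(y)\to F_{k+1}(y')$.

*Wiring.* For each local predicate $X$:

- (W1) $X(z)\leftrightarrow L_X(z,z)$.
- (W2) $E_i(y,y')\to(L_X(y,z)\leftrightarrow L_X(y',z))\wedge(R_X(y,z)\leftrightarrow R_X(y',z))$.
- (W3) $\mathsf{First}(y)\to(L_X(y,z)\leftrightarrow R_X(y,z))$.
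- (W4) $\mathsf{Last}(y)\wedge\mathsf{Key}_\kappa(z,\bar u)\to(R_X(y,z)\leftrightarrow[X]_{\kappa,\bar u})$.

The system $\mathfrak A_k$ is the swap closure of these axioms.

A *frame* is a finite structure for $\approx$, $\le$ and the frame predicates, in which $\approx$ is equality, $\le$ is a total preorder, and (F1)–(F5) hold. The $\mathsf{Next}$ relations divide it into directed paths, possibly of one element. Each edge has a unique *type* $i$, and each element has at most one key and anchor. A path is *sealed* if it begins with a $\mathsf{First}$ element, ends with a $\mathsf{Last}$ element, and has a key at every element.

Fix a frame, a local predicate $X$ and an element $z$. The equivalences imposed by (W1)–(W3) divide the atoms $X(z)$, $L_X(y,z)$, $R_X(y,z)$ into *classes*. Axiom (W4) *ties* some of these classes to the reading of $X$ at $z$.

**4.3 Lemma (Sealed paths).** *In any frame, the following hold.*

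*(a) The class of $X(z)$ is tied iff the path containing $z$ is sealed.*

*(b) If the local atoms on a sealed path take the truth values of their readings, then (P1)–(P3) hold on it.*

*(c) Suppose that the local atoms satisfy (P1)–(P3) and agree with their readings on sealed paths. Give each class the value of $X(z)$ if it contains that atom, the value of its reading if it is tied, and any value otherwise. The result satisfies all axioms.*

*Proof.* (a) The class of $X(z)$ spreads along $L_X$ through edges with keyed ends. It passes to $R_X$ only at a $\mathsf{First}$ element, and is tied only at a $\mathsf{Last}$ element, provided that $z$ is keyed. By (F1), these elements are the two ends of the path.

(b) Axiom (P1) follows from (F5). By (F5), the reading of (P2) is $b_i\le c_i\wedge c_i\le d_i\to b_i\le d_i$. The same argument gives (P3) when $\sigma$ is the key of $y$. For any other $\sigma$, the reading of $S_\sigma(y)$ contradicts the reading of one of the guards.

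(c) By (a), the prescribed values do not conflict. The wiring axioms hold by construction. ∎

**4.4 Lemma (Solving a path).** *Let $\Psi$ be $k$-closed and contain the $\mathsf{Next}$ atoms of a path in a frame. Then the local atoms on that path have an assignment which agrees with $\Psi$ and satisfies (P1)–(P3).*

*Proof.* For $0\le i\le k$, an *$i$-block* is a maximal interval of the path whose edges all have type greater than $i$. The whole path is the only $0$-block. By (P1), a $0$-closed set containing $\Psi$ treats $G_i$ identically at all elements of an $i$-block, and likewise $F_i$. The atoms *below* an $i$-block are the letters, and the $G_j$ and $F_j$ with $j>i$, at its elements.

Let $\Psi'\supseteq\Psi$ be $0$-closed. Its *lazy assignment* makes a guard true unless its negation is in $\Psi'$, and makes a flow or letter false unless it is in $\Psi'$. This assignment agrees with $\Psi'$ and satisfies (P1) and (P2). Used below an $i$-block on which one of $G_0,\dots,G_i$ is false, it also satisfies (P3) there, vacuously.

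The following is proved by downward induction on $i$.

> Let $\Psi'\supseteq\Psi$ be $(k-i)$-closed and contain $G_0,\dots,G_i$ on an $i$-block. Then the atoms below this block have an assignment which agrees with $\Psi'$ and satisfies the constraints on them inside the block, with $G_0,\dots,G_i$ true.

For $i=k$, use the lazy assignment. Axiom (P3) holds because $\Psi'$ is closed under it.

For $i<k$, assign $G_{i+1}$ and $F_{i+1}$ lazily, which satisfies (P2) for edges of type $i+1$. Atoms below different $(i+1)$-blocks occur in no common constraint, so these blocks may be treated separately. Where $G_{i+1}$ is false, continue lazily. Where it is true, choose an element $y$ of that block. Since $\neg G_{i+1}(y)\notin\Psi'$, it follows that

$$
\Psi'\cup\{G_{i+1}(y)\}\nvdash_{k-i-1}\mathsf{false}.
$$

Apply the induction hypothesis to the $(k-i-1)$-closure of this set.

Finally, if $\Psi$ contains $G_0$ on the path, use the case $i=0$. Otherwise make $G_0$ false and assign everything else lazily. ∎

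**4.5 Theorem (Upper bound).** *The system $\mathfrak A_k$ is $k$-refutation-complete, and hence $(k+1)$-complete.*

*Proof.* Let $\Phi$ be finite with $\Phi\nvdash_k\mathsf{false}$, and let $\Psi$ be its $k$-closure. Work over a finite nonempty set of names containing those of $\Phi$. The $\approx$ atoms in $\Psi$ form an equivalence, and $\Psi$ is invariant under replacement of equivalent names. Choose one representative of each equivalence class.

Make a frame atom true iff it is in $\Psi$. The $\le$ atoms in $\Psi$ form a preorder. Extend it to a total preorder without merging any of its equivalence classes. If $\neg(u\le v)\in\Psi$, then $v\le u\in\Psi$ by totality, while $u\le v\notin\Psi$. Hence all order literals in $\Psi$ are true. Since $\Psi$ is closed under the rules, the result is a frame.

On sealed paths, assign the local atoms by their readings. By 4.3(a) and the wiring rules, a local literal in $\Psi$ on such a path puts its reading into $\Psi$. The assignment therefore agrees with $\Psi$, and it satisfies (P1)–(P3) by 4.3(b). On the other paths, use 4.4.

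Assign the wires as in 4.3(c), following $\Psi$ whenever there is a choice. If $\Psi$ decides one atom of a class, the wiring rules make it decide the whole class, and any reading tied to it, in the same way. So the wires agree with $\Psi$ too. This gives a model of $\Phi$. ∎

## 5 The Lower Bound on Depth

**5.1 Context.** In this section, $\mathfrak B$ is a conservative extension of $\mathfrak A_k$ which is $e$-refutation-complete for some $e$. The number $w\ge2$ bounds the number of antecedents of its rules. The integer $n$ is large, depending on $k$ and $\mathfrak B$, and $[n]=\{0,\dots,n-1\}$.

**5.2 The hard entailments.** The *cells* are the words $a\in\{0,\dots,n\}^{k+1}$, used as names and listed lexicographically. The first cell is denoted $o$. The *skeleton* contains $\mathsf{Next}_i(a,a')$ whenever $a'$ immediately follows $a$ and $i$ is the first position at which they differ. A cell is *inner* if it lies in $[n]^{k+1}$.

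Let $\Omega$ be the set of maps from inner cells to $\Sigma$. For $\omega\in\Omega$, let $\Phi_\omega$ consist of the skeleton and the literals

$$
F_i(a)\ \text{ if }a_i=0,\qquad \neg F_i(a)\ \text{ if }a_i=n,\qquad S_{\omega(a)}(a)\ \text{ if }a\text{ is inner}.
$$

The set $\Phi_\omega$ is satisfiable. Use no keys, make $G_0$ false and all other guards true, make $F_i(a)$ true exactly when $a_i=0$, and apply 4.3(c). Moreover,

$$
\Phi_\omega\models\neg G_0(o).\tag{5.2-1}
$$

Indeed, suppose that $G_0(o)$ holds, so that $G_0$ holds at every cell. Let $1\le i\le k$ and $p\in[n]^{i-1}$, and suppose that $G_0,\dots,G_{i-1}$ hold at the cells with prefix $p$. The flow $F_i$ is true at prefix $p0$ and false at prefix $pn$. By (P1) and (P2), $G_i$ holds at the cells with prefix $pl$, for some $l\in[n]$. Repeating this gives $p\in[n]^k$ on whose cells all guards hold. Axiom (P3) then carries $F_{k+1}$ from $p0$ to $pn$, a contradiction.

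**5.3 Sealing the skeleton.** Introduce time names $t_*$, $t_*'$ and $t_{s,l}$, where $s$ is a word of length at most $k$ over $\{0,\dots,n\}$ and $0\le l\le n+1$. Let $T$ be the set of time names, and let $N$ consist of $T$ and the cells. The anchor $\bar u(a)$ of a cell $a$ is given by

$$
(c_0,d_0)=(t_*,t_*'),\qquad (b_i,c_i,d_i)=(t_{s,0},\,t_{s,a_i},\,t_{s,a_i+1})\ \text{ with }s=a_1\dots a_{i-1}.
$$

These anchors satisfy (F5). For $\tau\in\Omega$, let $\Theta_\tau$ consist of the skeleton, $\mathsf{First}$ at the first cell, $\mathsf{Last}$ at the last cell, and the atoms $\mathsf{Key}_{\tau(a)}(a,\bar u(a))$. Cells which are not inner receive the all-zero key.

The set $\Theta_\tau$ is free in $\mathfrak B$. To see this, take finitely many copies of it, order their time names by their rational values, and place the cells above them in path order. This gives a frame whose nontrivial paths are all sealed. By 4.3 it extends to a model of $\mathfrak A_k$. Conservativity and compactness now give freeness.

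Apply 3.6 to $\Theta_\tau$. In each resulting model, the local atoms at the cells agree with their readings, by 4.3(a). Only some of these models will be needed.

Call the words in $[n]^j$, for $0\le j\le k$, *nodes*, and call the nodes of length $k$ *leaves*. A *point* $x$ has one coordinate $x_*\in\{\mathsf{on},\mathsf{off}\}$, and one coordinate $x_s\in[n]$ for each node $s$. It determines an order on $T$ as follows. The groups $\{t_*,t_*'\}$ and $\{t_{s,0},\dots,t_{s,n+1}\}$ are placed one after another in a fixed way. In the first group, $t_*'<t_*$ iff $x_*=\mathsf{on}$. If $x_s=l$, the group of $s$ is ordered by

$$
t_{s,l+1}<\dots<t_{s,n}<t_{s,0}<\dots<t_{s,l}<t_{s,n+1}.
$$

For words $s$ which are not nodes, use this order with $l=0$. Write $M_x$ for the corresponding model. Rigidity gives the essential property:

$$
\text{the truth in }M_x\text{ of each }\mathfrak B\text{-literal over }N\text{ depends on at most one coordinate of }x.\tag{5.3-1}
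$$

A point, or a partial assignment $\rho$ to its coordinates, *selects* the empty node if $*$ has value $\mathsf{on}$. It selects the node $sl$ if $s$ has value $l$. The readings give the following facts about $M_x$.

- The skeleton and the flow literals of every $\Phi_\omega$ are true.
- Let $a=sl$ be inner. Then $S_{\tau(a)}(a)$ is false iff $x_s=l$.
- Let $a$ be inner, let $\sigma\ne\tau(a)$, and let $i$ be least with $\sigma_i\ne\tau(a)_i$. Then $S_\sigma(a)$ is false iff $x$ selects the prefix of $a$ of length $i$.

**5.4 Choosing the key.** Regard $\omega\in\Omega$ as a family of bits $\omega(a)_i$. For a node $p$ of length $i$, let $B_p$ be the set of bit positions $(a,i)$ for which $a$ has prefix $p$. The sets $B_p$ partition the bit positions. For a set $R$ of nodes, put $B_R=\bigcup_{p\in R}B_p$. An *$R$-fibre* is a subset of $\Omega$ obtained by fixing the bits in $B_R$.

Write $D_j(\omega)$ for $D_j(\Phi_\omega)$, defined as in 2.4 for $\mathfrak B$, $N$, $m=k+1$ and $w$. Let $Q$ be the number of clauses over $N$ with at most $k+1$ literals. The sets $D_j(\omega)$ are constant from $j=Q$ onward. Put $q=(w+1)(k+1)$.

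A *test* is a tuple $(j,\mathcal C,R,\theta)$ in which $j\le Q$, $\mathcal C$ is a set of at most $w$ of these clauses, $R$ is a set of at most $q$ nodes, and $\theta$ assigns letters to at most $q$ inner cells. The map $\omega$ *passes* the test if $\mathcal C\subseteq D_j(\omega)$ and $\omega$ extends $\theta$.

Since $\mathfrak B$ and $k$ are fixed, the number $K$ of tests is bounded by a polynomial in $n$. Put $\delta=1/(2K)$. Take $n$ so large that

$$
2^{-n/w}<\delta\qquad\text{and}\qquad K\,(n+1)^k\,2^{-n}/\delta<1/2.\tag{5.4-1}
$$

The number of nodes is at most $(n+1)^k$. None of these definitions depends on $\tau$ or on the models $M_x$.

**5.5 Lemma (A typical key).** *There are $\Omega^*\subseteq\Omega$ and $\tau\in\Omega^*$ with the following property. For any test $(j,\mathcal C,R,\theta)$, let $Y$ consist of those $\omega\in\Omega^*$ which pass it and agree with $\tau$ on $B_R$. If $Y\ne\emptyset$, then:*

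*(a) $Y$ has density at least $\delta$ in its $R$-fibre;*

*(b) for each non-leaf node $s$ with no child in $R$, some $\omega\in Y$ agrees with $\tau$ on $B_{sl}$ for some $l\in[n]$.*

*Proof.* Begin with $\Omega^*=\Omega$. Whenever, for some test and some $R$-fibre, the passing members of $\Omega^*$ in that fibre form a nonempty set of density less than $\delta$, delete them. Each pair of a test and a fibre is used at most once, and the fibres of one test partition $\Omega$. At most a fraction $K\delta=1/2$ of $\Omega$ is deleted. At the end, (a) holds for every $\tau$.

Choose $\tau$ uniformly from $\Omega$. Fix a test and a node $s$ as in (b), and condition on the bits of $\tau$ in $B_R$. These determine $Y$. Suppose that $Y\ne\emptyset$, and let $p_l$ be the density of its projection to $B_{sl}$. The sets $B_{sl}$ are disjoint from one another and from $B_R$, so $\prod_l p_l\ge\delta$. Hence at most $\log_2(1/\delta)$ of the $p_l$ are less than $1/2$. The probability that $\tau$ misses all $n$ projections is

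$$
\prod_l(1-p_l)\le2^{-n}/\delta.
$$

By (5.4-1), property (b) fails somewhere with probability less than $1/2$. Thus it holds for some $\tau\in\Omega^*$. ∎

**5.6 Proposition (No narrow derivation).** *For $\tau$ as in 5.5, the literal $\neg G_0(o)$ is not $(k+1,w)$-derivable from $\Phi_\tau$ in $\mathfrak B$.*

*Proof.* Use the models $M_x$ of 5.3 for this $\tau$. A partial assignment $\rho$ *falsifies* a clause if the clause is false in $M_x$ for every point $x$ extending $\rho$. By (5.3-1), a clause with at most $k+1$ literals has at most $k+1$ *coordinates*, namely those on which its literals depend. If $\rho$ falsifies the clause, then $\rho$ assigns all these coordinates, and its restriction to them still falsifies the clause.

Call $\rho$ and $\omega$ *compatible* if

- (C1) $\omega$ agrees with $\tau$ on $B_p$ for every node $p$ selected by $\rho$;
- (C2) $\omega(sl)\ne\tau(sl)$ whenever $s$ is a leaf and $\rho(s)=l$.

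Compatibility is preserved when $\rho$ is restricted. The following is proved by induction on $j\le Q$.

> $(*_j)$ If $\omega\in\Omega^*$ is compatible with $\rho$, then $\rho$ falsifies no clause in $D_j(\omega)$.

This suffices. The assignment $\{*\mapsto\mathsf{on}\}$ is compatible with $\tau$ itself, and it falsifies $\neg G_0(o)$.

For $j=0$, only the letters $S_{\omega(a)}(a)$ need attention. Write $a=sl$. If $\omega(a)=\tau(a)$, falsification requires $\rho(s)=l$, contrary to (C2). Otherwise it requires $\rho$ to select the prefix of $a$ of length $i$, where $\omega(a)_i\ne\tau(a)_i$. This contradicts (C1).

For the induction step, suppose that $\omega\in\Omega^*$ is compatible with $\rho$, and that $\rho$ falsifies a clause $C$ entailed by $\mathcal C\subseteq D_j(\omega)$, with $|\mathcal C|\le w$. Restrict $\rho$ to the coordinates of $C$.

Call a pair $(\rho',\omega')$ *good* if $\omega'\in\Omega^*$ is compatible with $\rho'$, $\mathcal C\subseteq D_j(\omega')$, and $\rho'$ assigns only coordinates of the clauses in $\mathcal C\cup\{C\}$. There are at most $q$ such coordinates. The pair $(\rho,\omega)$ is good. To contradict $(*_j)$, it is enough to find a good pair whose assignment falsifies a member of $\mathcal C$.

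A good pair defines a test $(j,\mathcal C,R,\theta)$. Here $R$ is the set of nodes selected by $\rho'$, and $\theta$ is the restriction of $\omega'$ to the cells named in (C2). The set $Y$ of 5.5 contains $\omega'$, and each of its members forms a good pair with $\rho'$. Consequently, the pair can be extended to an unassigned coordinate of $\mathcal C$ in the following two ways, possibly with a change of $\omega'$.

*(E1) A coordinate which is not a leaf can always be assigned.* Give $*$ the value $\mathsf{off}$. If $s$ is an unassigned non-leaf node, none of its children is in $R$. Use 5.5(b), and assign $s\mapsto l$.

*(E2) Let $s$ be a leaf with some prefix $p\notin R$, and let $J\subseteq[n]$ have $|J|\ge n/w$. Then $s$ can be assigned a value in $J$.* The positions $(sl,|p|)$, for $l\in J$, lie in $B_p$ and hence outside $B_R$. The maps which agree with $\tau$ at all these positions have density $2^{-|J|}<\delta$ in the fibre. By 5.5(a), some member of $Y$ differs from $\tau$ at one of them. Assign the corresponding $l$.

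Call a leaf *blocked* by an assignment if all its $k+1$ prefixes, including the empty word and the leaf itself, are selected. Blocking requires $k+1$ assigned non-leaf coordinates, and at most one leaf is blocked. Since $\rho$ assigns at most $k+1$ coordinates, a leaf blocked by $\rho$ is unassigned.

Use (E2), with $J=[n]$, to assign all remaining leaf coordinates of $\mathcal C$ which are not blocked by $\rho$. This selects no new nodes. Then use (E1) to assign all remaining non-leaf coordinates of $\mathcal C$. Let $(\rho_1,\omega_1)$ be the resulting good pair.

If all coordinates of $\mathcal C$ are now assigned, then $\rho_1$ falsifies a member of $\mathcal C$, because each $M_x$ is a model and $\mathcal C\models C$.

Otherwise just one coordinate remains, the blocked leaf $s$. For each $l\in[n]$, the assignment $\rho_1\cup\{s\mapsto l\}$ falsifies a member of $\mathcal C$. Some $C'\in\mathcal C$ is therefore falsified for all $l$ in a set $J$ of size at least $n/w$. If $s$ is not a coordinate of $C'$, then $\rho_1$ already falsifies $C'$.

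If $s$ is a coordinate of $C'$, restrict $\rho_1$ to the other coordinates of $C'$, obtaining $\rho_2$. There are **at most $k$** of these, so $\rho_2$ does not block $s$. Apply (E2) to the good pair $(\rho_2,\omega_1)$ and the set $J$. The resulting good pair falsifies $C'$.

Each case contradicts $(*_j)$, which completes the induction. ∎

**5.7 Theorem (Lower bound).** *Let $\mathfrak B$ be a finite conservative extension of $\mathfrak A_k$ which is $e$-refutation-complete for some $e$. There are a satisfiable finite set $\Phi$ of $\mathfrak A_k$-literals and an $\mathfrak A_k$-literal $\beta$ such that $\Phi\models\beta$, but $\Phi\nvdash_k\beta$ in $\mathfrak B$.*

*Proof.* Take $\Phi=\Phi_\tau$ and $\beta=\neg G_0(o)$, and combine (5.2-1), 5.6 and 2.5. ∎

**5.8 Corollary (Strictness).** *For every $k\ge0$:*

*(a) $\mathfrak A_k$ is $k$-refutation-complete and $(k+1)$-complete, but no finite conservative extension of it is $k$-complete;*

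*(b) $\mathfrak A_{k+1}$ is $(k+1)$-refutation-complete, but no finite conservative extension of it is $k$-refutation-complete.*

*Proof.* Combine 4.5 and 5.7 with (2.3-1). ∎

**5.9 Discussion (The hypothesis on $\mathfrak B$).** The requirement of bounded-depth refutations cannot be dropped from 5.7. Add to $\mathfrak A_k$ a predicate for each form of clause with at most $k+2$ literals, and add rules simulating the derivations of 2.5. This extension is finite and conservative. It derives directly all consequences, in the old vocabulary, of satisfiable premises in the old vocabulary. By 5.7, it has no bound on the depth of refutations once the new predicates are admitted as premises.

**5.10 Discussion (One non-Horn axiom suffices).** In $\mathfrak A_0$, axiom (P2) is absent. Introduce $<$ as a predicate, with the axioms $u<v\to u\le v$, $\neg(u\le v\wedge v<u)$, and $u\le v\vee v<u$. Use it in (F1) and in the reading of $G_0$, and omit the totality axiom, which is now derivable. All axioms are then Horn except $u\le v\vee v<u$. Horn theories admit Armstrong models. Thus adding just the linearity of time to an Armstrong context can put a direct treatment of negation beyond the reach of every finite extension.

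## 6 Relationship to Other Work

The swap closure, and its completeness for single-use systems over Armstrong contexts, are due to Hegner and Rodríguez [HR23]. Their construction keeps the vocabulary fixed. The distinction between direct and refutation-complete syllogistic systems is developed by Pratt-Hartmann and Moss [PM09], who separate the two for the relational syllogistic. Further nonexistence results for particular languages appear in [Pr11] and [KM21]. Theorem 5.7 differs in covering all finite enlargements of the language and every nesting depth.

The closest hierarchy is that of Gwynne and Kullmann [GK13]. The relation $\vdash_k$ corresponds to their generalized unit propagation $r_{k+1}$. Refutation completeness and completeness at depth $k$ correspond to their classes $\mathcal{UC}_{k+1}$ and $\mathcal{PC}_{k+1}$. They prove that the $\mathcal{UC}$ hierarchy is strict for polynomial-size representations without new variables (Theorem 6.14). Their separating functions drop to the first level when new variables are allowed (Theorem 7.14), and they conjecture that the hierarchies nevertheless remain strict (Conjecture 7.3). Their *absolute condition* is the requirement, adopted here, that completeness extend to the new symbols. The observation in 5.9 is a version of their collapse under the *relative condition*; see also [BKNW09].

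At the first level, Kučera and Savický [KS20] separate unit refutation complete from propagation complete formulas exponentially. Their example, too, has small propagation complete encodings with auxiliary variables.

Several ideas in the proofs have established sources.

- Lemma 3.3 is the usual extraction of indiscernibles, as used for canonical functions in [BP11].
- Lemma 3.4 adapts the probabilistic constructions of [Er59] and [NR78].
- Limits of bounded-width reasoning about time are studied in [BK10] and [BR23]. Those works concern relations definable from the order, whereas Theorem 3.6 assumes no such definability.
- The minimal-support argument in 3.5 follows the method for width lower bounds in [BW01].
- The deletion of thin sets in 5.5 follows a device used in lifting theorems [GGKS18].

## 7 Conclusions and Further Directions

Two results have been established.

**Rigidity over ordered time.** In a finite system with a total preorder and refutations of bounded depth, a free configuration has models in which every assertion is a constant or a single comparison. This gives control over auxiliary predicates about which nothing else is known.

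**A strict hierarchy of reductio depth.** For each $k$, the system $\mathfrak A_k$ needs depth $k+1$ for completeness in every finite conservative extension, although depth $k$ suffices for its refutations.

The following questions are not answered here.

**The other half-step.** Corollary 5.8(a) shows that the first implication of (2.3-1) cannot be reversed by extension. The corresponding statement for the second implication has not been proved here.

**Propositional representations.** The Ramsey argument relies on one finite set of rules governing arbitrarily many names. It gives no size bound for propositional encodings chosen separately for each input size, as in [GK13].

**Granule logics in use.** The systems $\mathfrak A_k$ were built for the separation. It would be useful to determine the least attainable depth for tractable logics of temporal or spatial granules which arise in practice.
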